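# The Number of Limits Needed to Reach the Efficient Set of a Vector Optimization Problem with Cone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for penalty methods in vector optimization usually place the limit somewhere between the efficient set and the weakly efficient set. We ask whether any method converges to the closure of the efficient set itself. We consider $C^\infty$ problems on a cube with the componentwise order, and methods that take nested limits of procedures, each of which reads finitely many approximate values of the data and their derivatives. Our main result is that no number of limits yields the efficient solution sets of all such problems, even up to a fixed error of $1/4$. This holds already for two objectives, and for three convex objectives. In fact, the distance from a fixed point to the efficient solution set can be a non-Borel function of a parameter on which the data depend smoothly. In the remaining cases we find the exact number of limits, for three or more variables. It is three for the efficient solutions of convex problems with two objectives, and two for the efficient points in the objective space. Both numbers drop by one when strictly feasible points are dense in the feasible set, and penalty methods attain them. Finally, for analytic data on a cube and semialgebraic cones, a penalty method whose order tends to zero reaches the closure of the efficient solution set with one limit, without any constraint qualification.

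**Key words:** Borel set, Convergence, Efficiency, Lower-order penalty function, Solvability complexity index, Vector optimization with cone constraints

## 1. Introduction and Preliminaries

A penalty method replaces a constrained problem by a sequence of simpler problems, and it is judged by what comes out in the limit. For vector optimization, such methods were studied in [7, 10, 18]. Huang, Yang and Teo [11] analysed penalty functions of arbitrary order for problems with cone constraints. Under compactness and some further assumptions, they showed that every efficient point is approached by efficient points of the penalty problems. They also showed that limit points of approximate efficient solutions are weakly efficient. (Their Proposition 2.1 is worded for efficient solutions, while its proof and their abstract give weak efficiency.)

These two statements leave a gap, since the weakly efficient set can be much larger than the closure of the efficient set. The same gap is familiar from stability theory [16], and it matters whenever a further criterion is optimized over the efficient set [4]. One would like a method that approaches all efficient solutions and nothing else, possibly after several parameters have been sent to their limits in turn.

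Counting the nested limits that a task requires is the subject of the solvability complexity index [2, 8], whose framework we borrow. Obstacles to computing minimizers with a prescribed accuracy from inexact data were found in [1]. Here we ask only for convergence, with no control of the error. To our knowledge, the number of limits needed for efficient sets has not been determined before.

In this paper we determine it for smooth problems with $n\geqslant3$ variables, $m\geqslant2$ objectives, the componentwise order and inequality constraints. The terms in the table are defined below.

| Set to be found | Regular problems | All problems |
|---|---|---|
| Efficient points, convex or general problems | 1 | 2 |
| Efficient solutions, convex problems, $m=2$ | 2 | 3 |
| Efficient solutions, convex problems, $m\geqslant3$ | no number suffices | no number suffices |
| Efficient solutions, general problems | no number suffices | no number suffices |

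The last two rows are our main result (Theorem 3.1). They concern the worst case over a class. They show that the gap above cannot be closed in the decision space by adding smoothness, convexity or a constraint qualification. The proof builds a classical non-Borel set of Hurewicz [12] into a smooth convex problem.

We then close the gap for polynomial and analytic problems on a cube with semialgebraic cones, using a lower-order penalty method with explicit parameters (Theorem 3.3). Exactness of lower-order penalties for such data is classical [14, 17]. The new ingredient is an error bound that excludes false limits. Among the usual Denjoy–Carleman classes, the passage from one limit to no finite number occurs exactly when quasianalyticity is lost (Corollary 3.1).

We now fix the notation. Let $X,Y,Z$ be normed spaces. Let $C\subset Y$ and $K\subset Z$ be closed convex cones with nonempty interiors, with $C$ pointed, and fix $k^0\in\operatorname{int}K$. Consider

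$$(\mathrm{VP})\qquad \min f(x)\quad\text{s.t.}\quad x\in X_1,\quad g(x)\in-K.$$

Throughout, $X_1\subset X$ is compact, $f:X_1\to Y$ and $g:X_1\to Z$ are continuous, and the feasible set $X_0$ is nonempty. A point $x\in X_0$ is an *efficient solution* if no $x'\in X_0$ satisfies $f(x')-f(x)\in-C\setminus\{0\}$. We write $S$ for the set of efficient solutions and $E=f(S)$ for the set of *efficient points*. The distance from $z$ to a set $T$ is $d(z,T)$ or $d_T(z)$.

DEFINITION 1.1. (VP) is *regular* if $\{x\in X_1:g(x)\in-\operatorname{int}K\}$ is dense in $X_0$. It is *smooth* if $X_1=[0,1]^n$, $Y=R^m$, $Z=R^l$, the norms are Euclidean, and $f,g$ are $C^\infty$. For smooth problems we take $C=R^m_+$ and $K=R^l_+$ unless stated otherwise. Such a problem is *convex* if all components of $f$ and $g$ are convex, and *box-constrained* if $g\equiv-k^0$.

Box-constrained problems are regular. So are convex problems satisfying Slater's condition, and smooth problems satisfying the Mangasarian–Fromovitz constraint qualification at every feasible point.

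DEFINITION 1.2. Let $\mathcal P$ be a class of smooth problems with fixed dimensions and cones.

(i) A *query* consists of a point $x\in X_1$, a multi-index $\nu$ and an integer $j$. An *oracle* for a problem answers each query with a rational vector within $2^{-j}$ of $\partial^\nu(f,g)(x)$.

(ii) A *finite procedure* is a deterministic rule that, for each problem in $\mathcal P$ and each oracle for it, asks finitely many queries and returns a real number. Each query may depend on the earlier answers. There is no restriction on computing power.

(iii) A function $\Phi:\mathcal P\to R$ is *obtained with $k\geqslant1$ limits* if there are finite procedures $\Gamma_{i_1,\dots,i_k}$ such that

$$\Phi=\lim_{i_1\to\infty}\cdots\lim_{i_k\to\infty}\Gamma_{i_1,\dots,i_k}$$

for every problem and oracle, all limits being finite. A set $T$ depending on the problem is obtained with $k$ limits if $d(z,T)$ is so obtained for each fixed $z$.

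*Remark 1.1.* (a) If a method returns sets converging to $\operatorname{cl}T$ through $k$ nested Hausdorff limits, then $T$ is obtained with $k$ limits. Conversely, approximate distances give approximate sets. Let $\rho$ be continuous and within $\delta$ of $d(\cdot,T)$ on a compact box containing $T$. For $z$ in the box, let $\pi(z)$ minimize $\|z-\cdot\|+2\rho$ over the box. Then

$$\|z-\pi(z)\|+2d(\pi(z),T)\leqslant d(z,T)+4\delta .$$

Hence the range of $\pi$ is within Hausdorff distance $4\delta$ of $T$. The value of $\delta$ need not be known.

(b) Our upper bounds are nested limits of optimal values $V(f,g)$ of penalty problems. Each $V$ is defined for all continuous pairs $(f,g)$ and has a modulus of continuity $\kappa$, in the uniform norm, that depends only on the indices. Let $i$ be the innermost index and choose $\eta>0$ with $\kappa(\eta)\leqslant1/i$. Replace $(f,g)$ by the piecewise multilinear interpolant of values of accuracy $\eta/i$ on a grid of mesh at most $\eta/i$. For a smooth problem, the interpolation error is below $\eta$ when $i$ is large. This gives finite procedures with the same limits.

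(c) Our lower bounds extend to larger $n,m,l$ by adding dummy variables, zero objectives and constant constraints.

We call a series of $C^\infty$ functions on a cube *rapid* if its $k$th term has $C^k$-norm at most $2^{-k}$. Such a series, and each of its subseries, may be differentiated term by term any number of times. Every series becomes rapid when its terms are multiplied by small enough positive numbers.

Fix a convex $C^\infty$ function $\phi:R\to R$ that vanishes on $(-\infty,0]$ and is strictly increasing on $[0,\infty)$. For $(v,w)\in[0,1]^2$ and integers $k\geqslant2$, put

$$\phi_k(v,w)=\phi(kv+w-1),\qquad T_k=\phi_k^{-1}(0)=\{kv+w\leqslant1\}. \tag{1}$$

The triangles $T_k$ decrease to the segment $T_\infty=\{0\}\times[0,1]$. We will repeatedly use the following fact:

$$w>0\ \text{ and }\ \phi_k(v,w)>0\quad\Longrightarrow\quad\phi_k(v,0)<\phi_k(v,w). \tag{2}$$

## 2. Convergence Analysis of Efficient Points

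This section treats the objective space. We show that two limits yield $E$, that one is enough for regular problems, and that one is not enough in general.

For $x,x'\in X_1$, put

$$p(x)=d_{-K}(g(x)),\qquad q(x,x')=p(x')+d_{-C}(f(x')-f(x)).$$

Thus $q(x,x')=0$ means that $x'$ is feasible and at least as good as $x$. For $x\in X_0$, let

$$\theta(x)=\max\{\|f(x')-f(x)\|:x'\in X_1,\ q(x,x')=0\}.$$

This is a variant of the efficiency test in [3]. Its penalized form of order $\alpha>0$ with parameter $r>0$ is the continuous function

$$\theta_r^\alpha(x)=\max\Big\{0,\ \max_{x'\in X_1}\big(\|f(x')-f(x)\|-r\,q(x,x')^\alpha\big)\Big\},\qquad x\in X_1. \tag{3}$$

LEMMA 2.1. *The set $S$ is nonempty, and the following hold for $x\in X_0$.*

(i) *$d(f(x),E)\leqslant\theta(x)$, and $x\in S$ if and only if $\theta(x)=0$.*

(ii) *$\theta_r^\alpha(x)$ decreases to $\theta(x)$ as $r\to\infty$.*

*Proof.* The compact set $f(X_0)\cap(f(x)-C)$ has a minimal element ([11], Lemma 2.1), and this element belongs to $E$. Hence $S\neq\emptyset$ and $d(f(x),E)\leqslant\theta(x)$. The equivalence in (i) is the definition of efficiency.

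Clearly $\theta_r^\alpha(x)$ is nonincreasing in $r$ and is at least $\theta(x)$. A maximizer $x_r$ in (3) satisfies $r\,q(x,x_r)^\alpha\leqslant\operatorname{diam}f(X_1)$. Hence every limit point $x'$ of the $x_r$ has $q(x,x')=0$, which gives (ii). □

THEOREM 2.1. *For every $y\in Y$,*

$$d(y,E)=\lim_{r\to\infty}\lim_{s\to\infty}\min_{x\in X_1}\big\{\|f(x)-y\|+\theta_r^1(x)+s\,p(x)\big\}. \tag{4}$$

*If* (VP) *is regular, then*

$$d(y,E)=\lim_{r\to\infty}\min_{x\in X_1}\big\{\|f(x)-y\|+\theta_r^1(x)+r^2d_{-K}(g(x)+k^0/r)\big\}. \tag{5}$$

*Each limit is uniform for $y$ in compact sets.*

*Proof.* Let $h_r(x)=\|f(x)-y\|+\theta_r^1(x)$. By Lemma 2.1, $h_r\geqslant d(y,E)$ on $X_0$. By the same lemma, given $\epsilon>0$ there are $\bar x\in S$ and $r_0$ such that

$$h_{r_0}(\bar x)<d(y,E)+\epsilon .$$

By compactness, the inner limit in (4) is $\min_{X_0}h_r$. Since $h_r$ is nonincreasing in $r$, (4) follows.

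Now let (VP) be regular. Choose $c>0$ such that $K$ contains the ball of radius $c$ about $k^0$. If $d_{-K}(g(x)+k^0/r)<c/r$, then $g(x)\in-K$. Thus the expression in (5) is at least $cr$ at infeasible points, and its minimum is at least $d(y,E)$ for large $r$.

On the other hand, there is $x$ near $\bar x$ with $g(x)\in-\operatorname{int}K$ and $h_{r_0}(x)<d(y,E)+\epsilon$. At this point the last term of (5) vanishes for large $r$. This proves (5).

Uniformity holds because all the functions of $y$ involved are 1-Lipschitz. □

For the lower bounds we use the Borel classes $\Sigma^0_2=F_\sigma$, $\Sigma^0_3=G_{\delta\sigma}$, and so on. We need the following facts ([13], Sections 23.A and 24).

- Under a $k$-fold iterated pointwise limit of continuous real functions, the preimage of an open set is in $\Sigma^0_{k+1}$.
- The set $A_2$ of binary sequences with infinitely many ones is not in $\Sigma^0_2$.
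- The set $A_3$ of arrays in $\{0,1\}^{\mathbb N\times\mathbb N}$ with finitely many ones in every row is not in $\Sigma^0_3$.

LEMMA 2.2. *Let $\Omega$ be $\{0,1\}^{\mathbb N}$ or $\{0,1\}^{\mathbb N\times\mathbb N}$. Let $\mathrm{VP}_\omega\in\mathcal P$, $\omega\in\Omega$, be problems such that each $\partial^\nu(f_\omega,g_\omega)(x)$ is continuous in $\omega$. If $\Phi$ is obtained with $k$ limits on $\mathcal P$, then $\{\omega:\Phi(\mathrm{VP}_\omega)\in U\}$ is in $\Sigma^0_{k+1}$ for every open $U\subset R$.*

*Proof.* For each query, approximate the true value, uniformly in $\omega$ and to the required accuracy, by a locally constant function of $\omega$ with rational values. This defines an oracle for each $\mathrm{VP}_\omega$. A run of a finite procedure uses finitely many answers, so its output is locally constant in $\omega$. The first fact above now applies. □

THEOREM 2.2. *One limit does not suffice to obtain $E$ on the class of smooth convex problems with two variables, two linear objectives and one constraint.*

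*Proof.* Choose $\epsilon_k>0$ such that $\sum_{k\geqslant1}\epsilon_k\phi_{k+2}$ is rapid, and set

$$G_\omega=\phi_2+\sum_{k\geqslant1}\omega_k\epsilon_k\phi_{k+2},\qquad\omega\in\{0,1\}^{\mathbb N}. \tag{6}$$

This function is smooth, convex and nonnegative, and its derivatives are continuous in $\omega$. Its zero set is $T_\infty$ if $\omega\in A_2$. Otherwise it is $T_N$ for some finite $N\geqslant2$.

Minimize $(-v,-w)$ subject to $G_\omega(v,w)\leqslant0$. If $\omega\in A_2$, then $E=\{(0,-1)\}$ and $d(0,E)=1$. Otherwise $(-1/N,0)\in E$ and $d(0,E)\leqslant1/2$. If one limit sufficed, Lemma 2.2 would put $A_2$ in $\Sigma^0_2$, which is false. □

## 3. Convergence Analysis of Efficient Solutions

We turn to the decision space. We first prove the impossibility theorem, then treat convex problems with two objectives, and finally give a convergent penalty method for analytic problems.

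### 3.1. SMOOTH PROBLEMS FOR WHICH NO NUMBER OF LIMITS SUFFICES

Let $\Delta\subset[0,1]$ be the middle-third Cantor set. Call a gap of $\Delta$ of length $3^{-j}$ *odd* or *even* according to the parity of $j$. Let

$$D=\{u_2,u_3,\dots\}$$

be the set of left endpoints of odd gaps, listed without repetition. Every open interval that meets $\Delta$ contains gaps of both kinds. In particular, $D$ is dense in $\Delta$.

Let $\mathcal K$ be the compact metric space of nonempty compact subsets of $\Delta$, with the Hausdorff distance. The following classical theorem holds for every countable dense subset $D$ of $\Delta$.

PROPOSITION 3.1 (Hurewicz [12]; see [13], Sections 27.B and 33.B). *The set $\{Q\in\mathcal K:Q\subset D\}$ is not Borel in $\mathcal K$.*

We construct two fixed functions. First, put $a_2=1$ and $a_k(u)=\prod_{2\leqslant j<k}(u-u_j)$ for $k>2$, and let

$$\psi(u,v,w)=\sum_{k\geqslant2}\epsilon_k\,a_k(u)^2\phi_k(v,w)^2,\qquad(u,v,w)\in[0,1]^3. \tag{7}$$

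The numbers $\epsilon_k>0$ make the series rapid and will be restricted further in Lemma 3.1. Note that $a_k(u_N)\neq0$ exactly when $k\leqslant N$. Therefore

$$\{(v,w):\psi(u,v,w)=0\}=\begin{cases}T_N,&u=u_N,\\ T_\infty,&u\notin D.\end{cases} \tag{8}$$

Second, let $F$ be a primitive of a nonnegative $C^\infty$ function on $[0,1]$ that is positive exactly on the even gaps. For $u\in\Delta$, we have

$$u\notin D\quad\Longleftrightarrow\quad F(u')>F(u)\ \text{ for all }u'\in(u,1]. \tag{9}$$

Indeed, $F$ is constant on odd gaps. If $u\notin D$, each interval $(u,u')$ either lies in an even gap or meets $\Delta$, and so it meets an even gap.

For $b\in C^\infty[0,1]$ with $|b|,|b'|,|b''|\leqslant1$, consider the box-constrained problems

$$(\mathrm A_b)\qquad\min_{(u,v,w)\in[0,1]^3}\ \big(-u,\ \ 5u^2+\psi(u,v,w)+b(u)^2w^2,\ \ -v\big),$$

$$(\mathrm B_b)\qquad\min_{(u,w)\in[0,1]^2}\ \big(-u,\ \ F(u)+b(u)^2w^2\big).$$

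LEMMA 3.1. *The numbers $\epsilon_k$ can be chosen so that $(\mathrm A_b)$ is convex for every such $b$.*

*Proof.* Consider a function $a(u)^2h(\ell(v,w))^2$, where $\ell$ is affine and $h,h''\geqslant0$ on the range of $\ell$. Its second derivative in a direction in which $u$ and $\ell$ change at rates $\dot u$ and $\dot\ell$ equals

$$2\big(ah'\dot\ell+2a'h\dot u\big)^2+2a^2hh''\dot\ell^{\,2}+\big(2aa''-6a'^2\big)h^2\dot u^2 .$$

The first two terms are nonnegative. Hence the second derivative of $b(u)^2w^2$ is at least $-8\dot u^2$, and that of $a_k^2\phi_k^2$ is at least $-c_k\dot u^2$ for some constant $c_k\geqslant0$. Choose the $\epsilon_k$ so that also $\sum\epsilon_kc_k\leqslant2$. Since $5u^2$ contributes $10\dot u^2$, the second objective is convex. The other two are linear. □

LEMMA 3.2. *Suppose that $Q=b^{-1}(0)$ is a possibly empty subset of $\Delta$. The following hold for both $(\mathrm A_b)$ and $(\mathrm B_b)$.*

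(i) *If $Q\subset D$, every efficient solution has $w=0$.*

(ii) *If $u\in Q\setminus D$, the point $(u,0,1)$, respectively $(u,1)$, is efficient.*

*Proof.* Let $(u,v,w)$ be efficient for $(\mathrm A_b)$, with $w>0$. Replacing $w$ by $0$ leaves the first and third objectives unchanged. It increases no term of $\psi+b^2w^2$, and by (2) it strictly decreases every positive term. Hence all these terms vanish, that is, $u\in Q$ and $\psi(u,v,w)=0$. If $u=u_N$, then (8) gives $v<1/N$, and $(u,1/N,0)$ dominates $(u,v,w)$. Thus $u\in Q\setminus D$, which proves (i).

Now let $u\in Q\setminus D$. Then $f(u,0,1)=(-u,5u^2,0)$. Suppose that $f(u',v',w')\leqslant f(u,0,1)$ componentwise. The first two components force $u'=u$ and $\psi(u,v',w')=0$. By (8), $v'=0$, so the two objective vectors are equal. This proves (ii).

For $(\mathrm B_b)$, an efficient solution $(u,w)$ with $w>0$ must again have $u\in Q$. If $u\in D$, it is dominated by $(u',0)$ for any $u'$ in the odd gap starting at $u$. If $u\in Q\setminus D$, then $(u,1)$ is efficient by (9). □

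We can now prove the main result.

THEOREM 3.1. *Let $\mathcal P$ be one of the following classes of smooth box-constrained problems, with the indicated point $z$:*

(A) *convex problems with $n=m=3$, and $z=(1/2,0,1)$;*

(B) *all problems with $n=m=2$, and $z=(1/2,1)$.*

*Then the following statements hold.*

(i) *No function $\Phi$ obtained with finitely many limits satisfies $|\Phi-d(z,S)|<1/4$ throughout $\mathcal P$. This remains true if oracles return exact real values.*

(ii) *There is a $C^\infty$ map $f(x,t)$ on $X_1\times[0,1]$ such that each $f(\cdot,t)$ defines a problem in $\mathcal P$, with efficient solution set $S(t)$, and no Borel function $\Phi:[0,1]\to R$ satisfies $|\Phi(t)-d(z,S(t))|<1/4$ for all $t$.*

*Proof.* We use $(\mathrm A_b)$ in case (A) and $(\mathrm B_b)$ in case (B), always with $b^{-1}(0)\subset\Delta$. By Lemma 3.2, $d(z,S)\geqslant1$ if $b^{-1}(0)\subset D$, and $d(z,S)\leqslant1/2$ otherwise. Thus any number $\Phi$ with $|\Phi-d(z,S)|<1/4$ satisfies

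$$\Phi>3/4\quad\Longleftrightarrow\quad b^{-1}(0)\subset D. \tag{10}$$

(i) For each closed dyadic interval $I\subset[0,1]$, let $2I$ be the concentric closed interval of twice the length. Choose a smooth function $\chi_I\geqslant0$ that is positive on $I$ and supported in $2I$. Enumerate the intervals starting with index 2, and scale the functions so that $\sum_I\chi_I$ is rapid. For $Q\in\mathcal K$, put

$$\mathcal W(Q)=\{I:|I|\leqslant\operatorname{dist}(I,Q)\leqslant4|I|\},\qquad b_Q=\sum_{I\in\mathcal W(Q)}\chi_I .$$

Then $b_Q$ is smooth and its $C^2$-norm is at most 1.

If $u\in[0,1]\setminus Q$, any dyadic interval $I\ni u$ with $d(u,Q)/4<|I|\leqslant d(u,Q)/2$ belongs to $\mathcal W(Q)$. Conversely, if $I\in\mathcal W(Q)$ and $u\in2I$, then

$$|I|/2\leqslant d(u,Q)\leqslant6|I| .$$

It follows that $b_Q^{-1}(0)=Q$, and that the set $\mathcal W_u(Q)=\{I\in\mathcal W(Q):u\in2I\}$ is finite for every $u$.

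The set $\mathcal W_u(Q)$ determines all derivatives of $b_Q$ at $u$. For fixed $u$, it takes countably many values as $Q$ varies. Each value is taken on a Borel subset of $\mathcal K$, because $\operatorname{dist}(I,Q)$ is continuous in $Q$. Hence the exact answer to any fixed query takes countably many values, each on a Borel set. The same is true of the oracle obtained by rounding the exact answers according to a fixed rule.

By induction on the number of queries, a finite procedure has only countably many possible runs on this family of problems, and each run occurs on a Borel subset of $\mathcal K$. Its output is therefore a Borel function of $Q$. Pointwise limits preserve this property. If $\Phi$ were as in (i), then (10) would make $\{Q:Q\subset D\}$ Borel, contrary to Proposition 3.1.

(ii) Every nonempty compact metric space is a continuous image of $\Delta$. Let $t\mapsto Q_t$ be a continuous map of $\Delta$ onto $\mathcal K$. The set $\{(u,t):t\in\Delta,\ u\in Q_t\}$ is compact. Hence it is the zero set of a smooth function $b(u,t)$ on $[0,1]^2$ with $C^2$-norm at most 1. Let $f(\cdot,t)$ be the objective associated with $b(\cdot,t)$.

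If a Borel function $\Phi$ as in (ii) existed, then $B=\{t\in\Delta:Q_t\subset D\}$ would be Borel by (10). The map $\tau(Q)=\min\{t\in\Delta:Q_t=Q\}$ is lower semicontinuous, hence Borel. So $\tau^{-1}(B)=\{Q:Q\subset D\}$ would be Borel, again a contradiction. □

*Remark 3.1.* (a) Statement (ii) covers every method whose stages are Borel functions of the data. The stages may be combined by upper and lower limits, nested to any countable depth. A stage may return the distance from $z$ to the minimizers of a continuous scalar penalty problem, or to the weakly efficient solutions of a vector one, or to the approximate efficient solutions used in [11]. These distances are semicontinuous in $t$. Since the distance to the set of limit points of a sequence of sets is the lower limit of the distances, no such method has $\operatorname{cl}S(t)$ as its set of limit points for every $t$. Finding all efficient solutions of a vector subproblem is not such a stage; it is the very task that the theorem concerns.

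(b) Random choices do not help. Suppose that the output $\Phi$ is jointly Borel in $t$ and a random seed, and that for each $t$ it has error below $1/4$ with probability above $1/2$. Then $B=\{t\in\Delta:\Pr(\Phi>3/4)>1/2\}$ would be Borel.

(c) In (ii), the maximum of the linear function $w$ over $S(t)$ is the indicator function of a non-Borel set. This also happens with linear objectives and Slater's condition. To see it, take the second objective $f_2$ of $(\mathrm A_b)$ and minimize $(-u,x_4,-v)$ on $[0,1]^4$ subject to $f_2(u,v,w)\leqslant Mx_4$, with $M$ large.

(d) Case (B) transfers to every ordering cone $C$ when $\dim Y\geqslant2$. Indeed, a two-dimensional subspace through an interior point of $C$ meets $C$ in a cone isomorphic to $R^2_+$.

### 3.2. CONVEX PROBLEMS WITH TWO OBJECTIVES

This is the only row of the table that remains.

THEOREM 3.2. *For smooth convex problems with $m=2$ and $n\geqslant3$, the least number of limits with which $S$ is obtained is three. For the regular problems in this class, it is two.*

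*Proof.* We first show that $E$ is closed. The function $\sigma(s)=\min\{f_2(x):x\in X_0,\ f_1(x)\leqslant s\}$ is convex, nonincreasing and lower semicontinuous on $[s_0,\infty)$, where $s_0=\min_{X_0}f_1$. Hence it is continuous there. It decreases strictly up to its least minimizer $s_1$, and $E$ is its graph over $[s_0,s_1]$.

It follows that $S$ is the zero set of $p(x)+d(f(x),E)$. By compactness,

$$d(z,S)=\lim_{t\to\infty}\min_{x\in X_1}\big\{\|x-z\|+t\,p(x)+t\,d(f(x),E)\big\}.$$

Substitute (4), or (5) in the regular case, for $d(f(x),E)$. Those limits are uniform on $f(X_1)$, so they commute with the minimum. This gives the two upper bounds.

For the lower bound in the regular case, minimize $(G_\omega(v,w),-v)$ on $[0,1]^2$, with $G_\omega$ from (6). If $\omega\in A_2$, then $G_\omega$ vanishes exactly on $T_\infty$, so $(0,1)$ is efficient. Suppose instead that the zero set is $T_N$, with $N$ finite. A point with $w>0$ is then dominated by $(v,0)$ if $G_\omega(v,w)>0$, and by $(1/N,0)$ otherwise. Thus $d((0,1),S)$ is $0$ on $A_2$ and at least $1$ elsewhere. By Lemma 2.2, one limit is not enough.

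For the general lower bound, let $\omega\in\{0,1\}^{\mathbb N\times\mathbb N}$. Let $N_i\in\{0,1,\dots,\infty\}$ be the number of ones in row $i\geqslant1$. Put

$$\mu=\sum_{i\geqslant1}2^{-i-2}(1-2^{-N_i}),\qquad\mu_i=\mu+2^{-i-2}2^{-N_i}.$$

These numbers lie in $[0,1/4]$ and are nondecreasing in every $N_j$. Moreover, $\mu_i\geqslant\mu$, with equality exactly when $N_i=\infty$. In coordinates $(u,v,w)$, let

$$x^0=(\mu,0,1),\qquad x^\infty=(\mu,0,0),\qquad x^i=(\mu_i,1/i,0),$$

$$H(\omega)=\big(\operatorname{conv}\{x^0,x^\infty,x^1,x^2,\dots\}+R_+(1,0,0)\big)\cap[0,1]^3 .$$

Since $x^i\to x^\infty$, the set $H(\omega)$ is compact and convex.

Let $\omega^j$ be $\omega$ with all entries outside $\{1,\dots,j\}^2$ replaced by zero. Then

$$0\leqslant\mu_i(\omega)-\mu_i(\omega^j)\leqslant\mu(\omega)-\mu(\omega^j)\to0,$$

and hence $H(\omega)=\bigcap_jH(\omega^j)$.

Every compact convex subset of the cube is the zero set of a smooth nonnegative convex function. Indeed, it is an intersection of countably many half-spaces $\{\ell_k\leqslant0\}$, and one can take a rapid series of positive multiples of the functions $\phi\circ\ell_k$. Choose such a function $g_{j,\omega^j}$ for $H(\omega^j)$, depending only on $j$ and $\omega^j$, with $C^j$-norm at most $2^{-j}$. Then $g_\omega=\sum_jg_{j,\omega^j}$ is smooth, convex and nonnegative, its zero set is $H(\omega)$, and its derivatives are continuous in $\omega$.

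Minimize $(u,-v)$ subject to $g_\omega\leqslant0$. There are two cases.

(a) $\omega\in A_3$. Then all $\mu_i>\mu$, so a feasible point with $u\leqslant\mu$ lies on the segment from $x^0$ to $x^\infty$. Thus $x^0$ is efficient, and $d((0,0,1),S)\leqslant1/4$.

(b) $\omega\notin A_3$. Then $\mu_i=\mu$ for some $i$. In any representation of a feasible point $(u,v,w)$, the weight of $x^0$ is $w$. Replacing $x^0$ by $x^i$ gives the feasible point $(u,v+w/i,0)$. Thus all efficient solutions have $w=0$, and $d((0,0,1),S)\geqslant1$.

If two limits sufficed, Lemma 2.2 would put $A_3$ in $\Sigma^0_3$, which is false. □

### 3.3. CONVERGENCE OF A LOWER-ORDER PENALTY METHOD

Call (VP) *tame* if $X=R^n$, the spaces $X,Y,Z$ are Euclidean, and $X_1,C,K,f,g$ are definable in a polynomially bounded o-minimal structure on the real field [6]. Semialgebraic problems are tame. So are problems on a cube with semialgebraic cones and data analytic near the cube.

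We use two standard facts. The first is the frontier inequality ([5], Chapter 4): $\dim(\operatorname{cl}A\setminus A)<\dim A$ for every nonempty definable set $A$. The second is that a definable function of $t>0$ that tends to zero as $t\to0$ is $O(t^\beta)$ for some $\beta>0$ [6]. Applying the latter to $t\mapsto\sup(\{0\}\cup\{a(x):b(x)\leqslant t\})$ gives the following form of the Łojasiewicz inequality.

LEMMA 3.3. *Let $a,b\geqslant0$ be bounded definable functions on the same set, and suppose that $b(x_i)\to0$ implies $a(x_i)\to0$. Then $a\leqslant Lb^\beta$ for some $L\geqslant1$ and $\beta\in(0,1]$.*

For integers $k\geqslant1$, define the penalty term

$$P_k(x)=p(x)+\theta_k^{1/k}(x),\qquad x\in X_1 .$$

THEOREM 3.3. *Let* (VP) *be tame. Then the following statements hold.*

(i) *For each $x\in S$, we have $P_k(x)=0$ for all large $k$.*

(ii) *There are $c,\gamma>0$ such that*

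$$d(x,S)\leqslant c\,k\,P_k(x)^{\gamma/k^{n+1}}\qquad\text{for all }x\in X_1,\ k\geqslant1. \tag{11}$$

(iii) *Let $r_k=\exp(k^{n+2})$. The sets $S_k=\{x\in X_1:P_k(x)\leqslant1/r_k\}$ converge to $\operatorname{cl}S$ in the Hausdorff distance. For every continuous $h:X_1\to R$,*

$$\inf_{x\in S}h(x)=\lim_{k\to\infty}\min_{x\in X_1}\{h(x)+r_kP_k(x)\}. \tag{12}$$

*Proof.* (i) Fix $x\in S$. The continuous function $a=\|f(\cdot)-f(x)\|$ vanishes wherever $b=q(x,\cdot)$ does. By compactness and Lemma 3.3, $a\leqslant Lb^\beta$. Let $k\geqslant\max\{L,1/\beta,\max a\}$. Considering $b\leqslant1$ and $b>1$ separately gives $a\leqslant kb^{1/k}$. Thus $P_k(x)=0$.

(ii) The difficulty is that $\theta$ may tend to zero along feasible points that stay away from $S$. We handle this by induction on dimension.

Put $W_0=X_0$. Let $W_{j+1}$ be the set of limits of convergent sequences $x_i\in W_j\setminus S$ with $\theta(x_i)\to0$. These sets are compact, definable and decreasing. Since $\theta>0$ on $W_j\setminus S$, the set $W_{j+1}\times\{0\}$ lies in the frontier of the graph of $\theta|_{W_j\setminus S}$. The frontier inequality gives $\dim W_{j+1}<\dim W_j$ whenever $W_j\neq\emptyset$. Hence $W_{n+1}=\emptyset$.

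Let $\delta_j=d(\cdot,S\cup W_j)$. Then $\delta_0=d(\cdot,X_0)$ and $\delta_{n+1}=d(\cdot,S)$. If $x_i\in S\cup W_j$ and $\theta(x_i)\to0$, then $\delta_{j+1}(x_i)\to0$, by compactness and the definition of $W_{j+1}$. Lemma 3.3 therefore provides common constants $L\geqslant1$ and $\beta\in(0,1]$ such that

$$\delta_{j+1}\leqslant L\theta^\beta\quad\text{on }S\cup W_j,\qquad0\leqslant j\leqslant n, \tag{13}$$

and, for $x,x'\in X_1$,

$$\delta_0(x)\leqslant Lp(x)^\beta,\qquad\|f(x)-f(x')\|\leqslant L\|x-x'\|^\beta. \tag{14}$$

Fix $x\in X_1$ and put $\epsilon=P_k(x)$. Since $X_1$ is bounded, we may assume that $\epsilon\leqslant1$. Let $x'\in X_0$, put $\eta=\|f(x)-f(x')\|$, and let $x''$ attain the maximum defining $\theta(x')$. Then $x''$ is feasible and $f(x'')-f(x')\in-C$, so $q(x,x'')\leqslant\eta$. By (3),

$$\theta(x')\leqslant\|f(x'')-f(x)\|+\eta\leqslant\epsilon+k\eta^{1/k}+\eta .$$

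With $M=\max\{1,\operatorname{diam}f(X_1)\}$, we have $\eta\leqslant M\eta^{1/k}$. Thus (14) gives

$$\theta(x')\leqslant\epsilon+L'k\|x-x'\|^{\beta/k},\qquad L'=(1+M)L .$$

Now take $x'\in S\cup W_j$, apply (13), and let $\|x-x'\|$ tend to $\delta_j(x)$. We obtain

$$\delta_{j+1}(x)\leqslant\delta_j(x)+L\big(\epsilon+L'k\,\delta_j(x)^{\beta/k}\big)^\beta. \tag{15}$$

We claim that $\delta_j(x)\leqslant c_jk\,\epsilon^{\gamma_j}$, where $\gamma_j=\beta(\beta^2/k)^j$ and $c_j\geqslant1$ is independent of $x$ and $k$. For $j=0$, this follows from (14). Suppose that it holds for $j$. Since $(c_jk)^{\beta/k}\leqslant2c_j$, inequality (15) yields

$$\delta_{j+1}(x)\leqslant c_jk\,\epsilon^{\gamma_j}+L\big((1+2L'c_j)\,k\,\epsilon^{\gamma_j\beta/k}\big)^\beta\leqslant c_{j+1}k\,\epsilon^{\gamma_{j+1}},$$

with $c_{j+1}=c_j+L(1+2L'c_j)$. This proves the claim. The case $j=n+1$ is (11), with $\gamma=\beta^{2n+3}$.

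(iii) By (11), every point of $S_k$ is within $ck\exp(-\gamma k)$ of $S$. By (i), every finite subset of $S$ lies in $S_k$ for large $k$. Since $S$ is totally bounded, $S_k\to\operatorname{cl}S$.

By (i), the upper limit of the minima in (12) is at most $\inf_Sh$. Hence minimizers $x_k$ satisfy $P_k(x_k)=O(1/r_k)$, and (11) gives $d(x_k,S)\to0$. By uniform continuity of $h$, the lower limit is at least $\inf_Sh$. □

The parameters in Theorem 3.3 depend only on $n$. We do not claim that they are numerically efficient. The next example shows that the order of this penalty term cannot be kept fixed.

EXAMPLE 3.1. Fix $\alpha>0$ and sequences $s_k>0$ and $0<\epsilon_k\to0$. We show that the sets $\{p+\theta_{s_k}^\alpha\leqslant\epsilon_k\}$ fail to converge to $\operatorname{cl}S$ for some semialgebraic problem. Suppose the contrary. For compact sets $U,V\subset R^2$, take

$$X_1=(U\times\{0\})\cup(V\times\{1\}),$$

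let $f$ be the projection onto $R^2$, and let $C=R^2_+$ and $g\equiv-k^0$.

First let $U=\{(-u,u^N):0\leqslant u\leqslant1\}$ and $V=\{0\}$, where the integer $N$ satisfies $N\alpha>1+\alpha$. The point $(0,0,1)$ is efficient and isolated in $X_1$, so it must eventually belong to the sets above. Testing (3) with $u=2\epsilon_k$ gives $s_k(2\epsilon_k)^{N\alpha}\geqslant\epsilon_k$. Hence $s_k\epsilon_k^\alpha\to\infty$.

Next let $U=\{(-u,u/2):0\leqslant u\leqslant1\}\cup\{(0,-1)\}$ and $V=\{(-u,u):0\leqslant u\leqslant1\}$. No point of $V\times\{1\}$ is efficient. For $x=(-u,u,1)$, each $x'\in X_1$ satisfies $\|f(x')-f(x)\|\leqslant8u$ or $q(x,x')\geqslant u$. Since $\operatorname{diam}f(X_1)<3$, we get $\theta_s^\alpha(x)\leqslant8u$ whenever $su^\alpha\geqslant3$. Taking $u=\epsilon_k/8$, we see that for large $k$ the sets contain a point at distance at least 1 from $S$. This is a contradiction.

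Finally, we locate the boundary between Theorems 3.1 and 3.3. Let $M_j>0$ be such that $M_0=M_1=1$ and $M_j/j!$ is logarithmically convex. The Denjoy–Carleman class $C^M$ consists of the functions $h$ that are smooth on a neighbourhood of the cube and satisfy $|\partial^\nu h|\leqslant A^{|\nu|+1}M_{|\nu|}$ there, for some $A$ and all $\nu$. This class is an algebra. It is quasianalytic exactly when $\sum_jM_j/M_{j+1}=\infty$.

COROLLARY 3.1. *Let $n,m\geqslant2$, and consider the smooth problems whose data have components in $C^M$. If $\sum_jM_j/M_{j+1}=\infty$, then $S$ is obtained with one limit. If the series converges, then $S$ is not obtained with any finite number of limits.*

*Proof.* If the series diverges, the functions of the class, restricted to the cube, are definable in a polynomially bounded o-minimal structure by [15]. Apply (12) with $h=\|\cdot-z\|$, together with Remark 1.1(b).

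Suppose that the series converges. For $\eta>0$, put $\lambda_j=\min\{\eta,2M_j/M_{j+1}\}$. This sequence is nonincreasing, and its sum tends to zero with $\eta$. By [9], Theorem 1.3.5, there is a smooth $\zeta\geqslant0$ with integral 1, supported in $[0,\sum\lambda_j]$, such that

$$|\zeta^{(j)}|\leqslant2^j/(\lambda_0\cdots\lambda_j)\leqslant c_\eta M_{j+1}.$$

Convolving $\zeta$ with the indicator function of an interval gains one derivative. We thus obtain functions $\chi\geqslant0$ that are positive on a given compact interval, are supported in a given neighbourhood of it, and have finite norm $\sup_j\|\chi^{(j)}\|_\infty/M_j$.

Build $F'$ and the functions $\chi_I$ of Section 3.1 from these, scaled so that the norms are also summable. Then $F$ and all $b_Q$ belong to $C^M$, and so do the data of $(\mathrm B_{b_Q})$. The proof of Theorem 3.1(i) applies without change. □

In particular, one limit suffices for analytic data, where $M_j=j!$. No finite number suffices for any Gevrey class $M_j=(j!)^s$ with $s>1$.
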